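# Lower Bounds and Optimal Convergence Factors of Preconditioned Hermitian and Skew-Hermitian Splitting Methods for Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonsingular complex positive semidefinite linear systems, we derive lower bounds on the convergence factor of the stationary preconditioned Hermitian and skew-Hermitian splitting iteration. The bounds hold for every Hermitian positive definite preconditioner and every positive parameter. If $A=H+iK$ has order $n$, $H$ has rank $r\ge1$, $K$ has $q$ negative eigenvalues and $2(r+q)<n$, then the factor is at least $\tan\big(\frac\pi4-\frac{\pi(r+q)}{2n}\big)$. This is best possible for every such triple $(n,r,q)$. A refined bound, whenever it is positive, gives the exact infimum over all preconditioners for each matrix with $r=1$. When $K$ is semidefinite, the infimum is zero if and only if $\operatorname{rank}K\le\operatorname{rank}H$. The results are applied to block tridiagonal and weakly damped systems.

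**Keywords:** Positive semidefinite matrix, Hermitian and skew-Hermitian splitting, optimal preconditioner, lower bound, inertia, matrix phases.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 15A42.

## 1 Introduction

We are concerned with splitting iterations for the system of linear equations

$$Ax=b,\qquad A\in\mathbf C^{n\times n}\ \text{nonsingular},\quad x,b\in\mathbf C^n. \tag{1.1}$$

Write

$$A=H+iK,\qquad H=\tfrac12(A+A^*),\quad K=\tfrac1{2i}(A-A^*).$$

We call $A$ positive definite or positive semidefinite when $H$ is so.

When $A$ is positive definite, Bai, Golub and Ng [5] showed that the Hermitian and skew-Hermitian splitting (HSS) iteration converges for every parameter $\alpha>0$. Its preconditioned variant (PHSS) also involves a Hermitian positive definite matrix $P$; see [6, 7]. In this case nothing but cost limits the gain from preconditioning, because $\alpha P=H$ makes the iteration matrix zero. For saddle-point matrices, the analysis of Bai, Golub and Pan [6] likewise gives convergence factor zero when $P$ is built from the exact Schur complement.

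When $A$ is an arbitrary positive semidefinite matrix, Bai, Golub and Li [4] proved that PHSS converges exactly when $P^{-1}A$ has no purely imaginary eigenvalue. They deduced unconditional convergence for a class of block tridiagonal systems, and they pointed to the choice of $P$ and $\alpha$ as a difficult problem. Optimal parameters have since been found for two-by-two block systems [1, 3], and convergence criteria have been extended to more general splittings [11]. We know of no published lower bound for the convergence factor that holds for all $P$.

In this paper, we show that a singular Hermitian part can impose a limit that no preconditioner overcomes. If $H$ has rank $r\geq 1$ and $K$ has $q$ negative eigenvalues, then the convergence factor is always at least $1-\pi(r+q)/n$. Sharper forms of this bound are proved in §3. In §4 we show that they are best possible in three senses:

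- for every triple $(n,r,q)$ with $2(r+q)<n$;
- for every individual matrix with $r=1$ for which the bound is positive;
- when $K$ is definite and $2r\le n$, for every possible sum of the eigenvalue arguments of $A$.

In §5 we exhibit systems with $\ell$ blocks that satisfy all hypotheses of the block tridiagonal theorem in [4], but whose convergence factor is at least $1-2\pi/\ell$ even if dense preconditioners are allowed.

All results concern the stationary iteration, without relaxation or Krylov acceleration. The obstruction belongs to complex systems: for real $A$ our lower bounds are trivial.

## 2 The PHSS Method and Its Optimal Convergence Factor

**The PHSS Iteration Method.** Choose $\alpha>0$, a Hermitian positive definite $P$, and $x^{(0)}\in\mathbf C^n$. For $k=0,1,2,\dots$, solve

$$\begin{cases}(\alpha P+H)x^{(k+\frac12)}=(\alpha P-iK)x^{(k)}+b,\\ (\alpha P+iK)x^{(k+1)}=(\alpha P-H)x^{(k+\frac12)}+b.\end{cases}$$

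The iteration matrix is

$$\mathcal L(\alpha,P)=(\alpha P+iK)^{-1}(\alpha P-H)(\alpha P+H)^{-1}(\alpha P-iK).$$

Its spectral radius is at most one whenever $A$ is positive semidefinite [4, Theorem 3.1]. We study the *optimal convergence factor*

$$\rho_*(A)=\inf_{\alpha,P}\rho(\mathcal L(\alpha,P)).$$

If $\alpha P=R^*R$, then $\mathcal L(\alpha,P)$ is similar to the matrix $\mathcal L(1,I)$ formed from $R^{-*}AR^{-1}$. Choosing a preconditioner therefore amounts to choosing a matrix congruent to $A$, and $\rho_*$ is a congruence invariant.

We use the following canonical form [8, 13]. A nonsingular positive semidefinite matrix is congruent to a direct sum, unique up to order, of blocks

$$[e^{i\theta}]\quad(|\theta|\le\tfrac\pi2)\qquad\text{and}\qquad \Gamma=\begin{pmatrix}1&1\\-1&0\end{pmatrix}. \tag{2.1}$$

The block $\Gamma$ is often written in the congruent form $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. The numbers $\theta$, together with a pair $\pm\frac\pi2$ for each $\Gamma$, are the *phases* $\theta_1\le\dots\le\theta_n$ of $A$. For a recent use of phases in the design of iterative methods, see [15]. We set

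$$r=\operatorname{rank}H,\qquad m=n-r,\qquad \Theta=\sum_{j=1}^n\theta_j,\qquad \Delta=\sum_{j=1}^m\theta_j,$$

and let $q$ be the number of negative eigenvalues of $K$.

The number $\Theta$ is also the sum of the arguments, taken in $[-\frac\pi2,\frac\pi2]$, of the eigenvalues of $A$. Indeed, for $X^*AX$ this sum depends continuously on the nonsingular matrix $X$ and equals $\arg\det A$ modulo $2\pi$. It is therefore constant, and it can be evaluated on (2.1).

Unless stated otherwise, **$A$ is nonsingular and positive semidefinite, and $1\le r<n$.** Replacing $A$ by $\bar A$ preserves $\rho_*$ and reverses the signs of the phases and of the eigenvalues of $K$. Thus every statement has a mirror image. Finally, we write

$$g(t)=\frac{2t}{1+t^2}=\sin(2\arctan t),$$

which is increasing on $[0,1]$.

## 3 Lower Bound Theorems

By congruence, it suffices in this section to treat $\alpha P=I$. Put

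$$N=I+iHK,\qquad M=N^{-1}A,\qquad \Phi=\operatorname{tr}\arctan(H^{1/2}KH^{1/2}).$$

Then $\det N$ is a positive multiple of $e^{i\Phi}$, and $|\Phi|\le r\pi/2$. Since

$$N\pm A=(I\pm H)(I\pm iK), \tag{3.1}$$

we have $\mathcal L(1,I)=(I+M)^{-1}(I-M)$. Its eigenvalues are $\lambda_j=(1-\mu_j)/(1+\mu_j)$, where the eigenvalues $\mu_j$ of $M$ are nonzero and have arguments $\gamma_j\in[-\frac\pi2,\frac\pi2]$.

The lower bounds come from two sum rules for these eigenvalues.

**Lemma 3.1.** *For every nonsingular positive semidefinite $A$,*

$$\sum_j\gamma_j=\Theta-\Phi. \tag{3.2}$$

*Moreover, there are $d_j\in[-\frac\pi2,\frac\pi2]$ with $\mu_j-\mu_j^{-1}\in ie^{-id_j}\mathbf R$ such that*

$$|\sin\gamma_j|=g(|\lambda_j|)\cos d_j \tag{3.3}$$

*and*

$$\sum_j d_j\equiv\Theta+\Phi-\frac{n\pi}2\pmod\pi. \tag{3.4}$$

*In particular, $|\gamma_j|\le2\arctan|\lambda_j|$ and $|\gamma_j|+|d_j|\le\frac\pi2$.*

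**Proof.** Taking the determinant of $M$ gives (3.2) modulo $2\pi$. Both sides are continuous along the segment from $A$ to $I$, and both vanish at $I$. This proves (3.2).

Choose $d_j\in[-\frac\pi2,\frac\pi2]$ with $\mu_j-\mu_j^{-1}\in ie^{-id_j}\mathbf R$. Taking imaginary parts gives

$$(|\mu_j|+|\mu_j|^{-1})|\sin\gamma_j|=|\mu_j-\mu_j^{-1}|\cos d_j.$$

This is (3.3), because $g(|\lambda_j|)=|1-\mu_j^2|/(1+|\mu_j|^2)$. By (3.1),

$$\prod_j(\mu_j^{-1}-\mu_j)=\frac{\det(I-H^2)\det(I+K^2)}{\det N\,\det A}\in e^{-i(\Theta+\Phi)}\mathbf R .$$

If no $\mu_j$ equals $1$, this gives (3.4). If some $\mu_j=1$, the corresponding $d_j$ is free, and we choose it so that (3.4) holds. □

For $0\le\kappa\le1$ define

$$f(d)=\arcsin(\kappa\cos d).$$

This function is 1-Lipschitz on $\mathbf R$ and concave on $[-\frac\pi2,\frac\pi2]$. For $\kappa<1$ both facts follow from

$$f'(d)=-\frac{\kappa\sin d}{\sqrt{1-\kappa^2+\kappa^2\sin^2d}},$$

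and for $\kappa=1$ they follow by a limit. In the proofs below we take $\kappa=g(\rho(\mathcal L(1,I)))$, so that (3.3) gives $|\gamma_j|\le f(d_j)$.

**Theorem 3.2.** *Suppose that $|\Theta|>r\pi/2$, and let $\omega$ be the distance from $|\Theta|-m\pi/2$ to $\pi\mathbf Z$. Then*

$$g(\rho_*(A))\ \ge\ \frac{\sin\big((|\Theta|-r\pi/2)/n\big)}{\cos(\omega/n)}. \tag{3.5}$$

**Proof.** We may assume $\Theta>0$. Let $\bar d$ be the mean of the $d_j$, and put $\delta=(r\pi/2-\Phi)/n\ge0$. By (3.2), Jensen's inequality and the Lipschitz property,

$$\frac{\Theta-r\pi/2}{n}=\frac1n\sum_j\gamma_j-\delta\le f(\bar d)-\delta\le f(\bar d+\delta).$$

By (3.4), $n(\bar d+\delta)\equiv\Theta-m\pi/2\pmod\pi$. Hence $\bar d+\delta$ has distance at least $\omega/n$ from $2\pi\mathbf Z$, and $f(\bar d+\delta)\le f(\omega/n)$. Now take sines, and then the infimum over the congruence class of $A$. □

**Corollary 3.3.** *If $2(r+q)<n$, then*

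$$\rho_*(A)\ge\tan\Big(\frac\pi4-\frac{\pi(r+q)}{2n}\Big). \tag{3.6}$$

*In all cases, $\rho_*(A)\ge1-\pi(r+q)/n$.*

**Proof.** Let the canonical form contain $p$ blocks $[i]$, $q_1$ blocks $[-i]$, $q_2$ blocks $\Gamma$, and $q_3$ blocks with phase in $(-\frac\pi2,0)$. Then $q=q_1+q_2+q_3$ and $p=n-r-q_1-q_2$. Consequently,

$$p\ge n-r-q,\qquad \Theta\ge(p-q_1-q_3)\frac\pi2\ge(n-r-2q)\frac\pi2. \tag{3.7}$$

Dropping the cosine in (3.5) gives (3.6). The last assertion follows from the convexity of the tangent on $[0,\frac\pi4]$, and it is trivial if $2(r+q)\ge n$. □

When $K$ is semidefinite, the congruence (3.4) can be replaced by an equation. We then obtain a bound that applies even if the null space of $H$ is one-dimensional.

**Theorem 3.4.** *Suppose that $K$ is positive semidefinite. For all $\alpha$ and $P$, the eigenvalues $\lambda_j$ and the spectral radius $\rho$ of $\mathcal L(\alpha,P)$ satisfy*

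$$\sum_j2\arctan|\lambda_j|\ge\Delta \tag{3.8}$$

*and*

$$\Big(\frac{1-\rho}{1+\rho}\Big)^2\le\frac{\tan((\Theta-\Delta)/n)}{\tan(\Theta/n)}. \tag{3.9}$$

*If $2r\le n$, then $\Theta-\Delta=r\pi/2$.*

**Proof.** All phases lie in $[0,\frac\pi2]$, and exactly $m$ of them equal $\frac\pi2$. This gives the last assertion, and also $0<\Theta<n\pi/2$.

The numbers $\sin\theta_j/(\cos\theta_j+\sin\theta_j)$ are the eigenvalues of $(H+K)^{-1}K$, so the phases depend continuously on $A$. After approximating $A$ by $(1+\varepsilon)H+i(K+\varepsilon I)$, we may assume that $K$ is positive definite and that $1$ is not an eigenvalue of $H$.

*Step 1: (3.4) is an equation.* We first show that no $\mu_j$ is real. Suppose that $Mv=\mu v$ with $\mu$ real, and put $w=Kv$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_j$, we have

$$(h_j-\mu)v_j+i(1-\mu h_j)w_j=0.$$

The two real coefficients cannot both vanish, so $\operatorname{Re}(\bar v_jw_j)=0$ for each $j$. Thus $v^*Kv=0$, and $v=0$.

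Now move $K$ along the segment to $I$. The $\mu_j$ remain nonreal, so the $d_j$ remain in $(-\frac\pi2,\frac\pi2)$ and vary continuously. At $K=I$ we have

$$\mu_j=\frac{h_j+i}{1+ih_j},\qquad d_j=0,\qquad \Theta+\Phi=\frac{n\pi}2.$$

Hence (3.4) is an equation throughout. Adding (3.2) gives

$$\sum_j(\gamma_j+d_j)=2\Theta-\frac{n\pi}2. \tag{3.10}$$

The same deformation shows that the number $k$ of positive $\gamma_j$ equals the number of eigenvalues of $H$ below $1$.

*Step 2: the positive $\gamma_j$ have sum at least $\Delta$.* Put $D=(I-H^2)^{-1}$. Since $N=I-H^2+HA$, the matrix $M^{-1}$ is similar to

$$NA^{-1}=D^{-1}(A^{-1}+DH).$$

Choose $X\in\mathbf C^{n\times k}$ of full column rank with $NA^{-1}X=X\Lambda$, where the eigenvalues of $\Lambda$ are the $\mu_j^{-1}$ with $\gamma_j>0$. Then $(X^*DX)\Lambda=Y_1-iY_2$, where

$$Y_1=X^*(A^{-1}HA^{-*}+DH)X,\qquad Y_2=X^*A^{-1}KA^{-*}X.$$

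The matrix $Y_2$ is positive definite, and the spectrum of $i\Lambda$ lies in the open right half-plane. By Lyapunov's theorem, $X^*DX$ is positive definite, so we may normalize it to $I$. Then $i\Lambda=Y_2+iY_1$.

Let $c_1\le\dots\le c_k$ be the eigenvalues of $Y_2^{-1}Y_1$. The phases of $i\Lambda$ are $\arctan c_j$, and its eigenvalues have arguments $\frac\pi2-\gamma_j$. Therefore

$$\sum_{\gamma_j>0}\gamma_j=\sum_{j=1}^k\operatorname{arccot}c_j,\qquad \operatorname{arccot}c_j\in(0,\pi).$$

The Hermitian matrix $DH$ has exactly $k-m$ positive eigenvalues. Hence $X^*DHX$ is negative semidefinite on some $m$-dimensional subspace. For nonzero $v$ in that subspace,

$$\frac{v^*Y_1v}{v^*Y_2v}\le\frac{w^*Hw}{w^*Kw},\qquad w=A^{-*}Xv.$$

The eigenvalues of $K^{-1}H$ are $\cot\theta_j$. The min-max principle and Cauchy interlacing now give $c_j\le\cot\theta_{m+1-j}$ for $1\le j\le m$. Writing $\gamma_j^+=\max(\gamma_j,0)$, we conclude that $\sum_j\gamma_j^+\ge\Delta$. Lemma 3.1 then gives (3.8).

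*Step 3: averaging.* Put $d_j'=d_j+\gamma_j-\gamma_j^+$. By Lemma 3.1, $|d'_j|\le\frac\pi2$ and $\gamma_j^+\le f(d'_j)$. Let $\bar d'$ be the mean of the $d_j'$, and put $\delta=(\sum_j\gamma_j^+-\Delta)/n\ge0$. Using (3.10), we get

$$\frac\Delta n\le f(\bar d')-\delta\le f(\bar d'+\delta)=f\Big(\frac{2\Theta-\Delta}n-\frac\pi2\Big).$$

Thus

$$g(\rho)\ge\frac{\sin(\Delta/n)}{\sin((2\Theta-\Delta)/n)}. \tag{3.11}$$

Since $\big(\frac{1-\rho}{1+\rho}\big)^2=\frac{1-g(\rho)}{1+g(\rho)}$, this is equivalent to (3.9). □

## 4 Optimality Theorems

We first construct preconditioners for a given matrix. They minimize $\sum_j\arctan|\lambda_j|$ in the limit, and they determine $\rho_*(A)$ to within $O(r/n)$.

**Theorem 4.1.** *Suppose that $K$ is positive semidefinite or that $2(r+q)\le n$. Then*

$$\inf_{\alpha,P}\sum_j2\arctan|\lambda_j|=\Delta\qquad\text{and}\qquad \tan\frac{\Delta}{2n}\le\rho_*(A)\le\tan\frac\Delta{2(n-r)}.$$

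**Proof.** If $2(r+q)\le n$, then (3.7) provides at least $r$ blocks $[i]$, and $\Delta=\Theta-r\pi/2\ge0$. The lower bounds then follow from Lemma 3.1. If $K$ is positive semidefinite, they follow from (3.8).

For the upper bounds, start from the canonical form. Pair the blocks $[e^{i\theta}]$ with $|\theta|<\frac\pi2$, in increasing order of $\theta$, with blocks $[i]$ for as long as possible. Some can remain unpaired only when $K$ is positive semidefinite and $r>m$. Replace each pair and each $\Gamma$, respectively, by the congruent matrices

$$\begin{pmatrix}e^{i\theta}+it^2&it\\ it&i\end{pmatrix},\qquad\begin{pmatrix}1+it&1\\-1&0\end{pmatrix}.$$

The Schur complements of their leading entries are $ie^{i\theta}/(e^{i\theta}+it^2)$ and $1/(1+it)$. As $t\to\infty$, their arguments tend to $\theta$ and $-\frac\pi2$.

After a permutation, $H=h\oplus0$ with $h$ positive definite of order $r$. The Schur complement $F$ of the leading $r\times r$ block of $A$ is diagonal. The arguments of its entries lie in $[-\frac\pi2,\frac\pi2]$, at least one is interior, and their mean $\gamma$ tends to $\Delta/m$.

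Take $\alpha P=h\oplus P_2$. After normalization to $\alpha P=I$, we have $H=I_r\oplus0$ and

$$A-\mu N=\big((1-\mu)I_r\oplus I_m\big)\big(A-\mu(0\oplus I_m)\big).$$

So $r$ of the $\mu_j$ equal $1$, and the others are the eigenvalues of $P_2^{-1}F$.

We claim that all the latter can be placed arbitrarily near $e^{i\gamma}$. The argument is an induction on $m$ in the manner of Horn and Steinberg [9]. If all arguments are equal, a diagonal $P_2$ suffices. Otherwise, choose an interior argument $\psi_1$ and a different argument $\psi_2$ such that $\gamma$ lies in the closed interval between them. Choose $\gamma'$ strictly between them and close to $\gamma$.

Since $|\psi_1-\psi_2|<\pi$, the corresponding coordinate plane contains a vector $v$ with $v^*Fv=e^{i\gamma'}$. Complete it to a basis of that plane by a vector $w$ with $w^*Fv=0$. Comparing determinants shows that $w^*Fw$ has the interior argument $\psi_1+\psi_2-\gamma'$. Thus $F$ is congruent to

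$$\begin{pmatrix}e^{i\gamma'}&*\\0&F'\end{pmatrix},$$

where $F'$ is diagonal, satisfies the induction hypothesis, and has mean argument close to $\gamma$. This proves the claim.

In the limit, $r$ of the $\lambda_j$ vanish and the other $m$ have modulus $\tan(\Delta/2m)$. □

**Corollary 4.2.** *If $K$ is semidefinite, then $\rho_*(A)=0$ if and only if $\operatorname{rank}K\le\operatorname{rank}H$.*

**Proof.** We may take $K$ positive semidefinite. Exactly $n-\operatorname{rank}K$ phases vanish, so $\Delta=0$ if and only if this number is at least $m$. □

The next theorem gives cases of equality in the bounds of §3.

**Theorem 4.3.**

*(a) If $r=1$ and $|\Theta|>\pi/2$, then equality holds in (3.5).*

*(b) Let $r\ge1$, $2r\le n$ and $(n-r)\pi/2<\Theta<n\pi/2$. There is a matrix with these invariants and with $K$ positive definite for which $\rho=\rho_*(A)$ gives equality in (3.9).*

*(c) Let $r\ge1$, $q\ge0$ and $2(r+q)<n$. Then equality holds in (3.6) for every matrix congruent to $I_r\oplus iI_{n-r-q}\oplus(-iI_q)$.*

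The interval in (b) contains every value of $\Theta$ that is possible when $K$ is positive definite.

To prove the theorem, we make all eigenvalues coalesce while $\Phi\to r\pi/2$. For a unit vector $u\in\mathbf C^r$, write

$$Q_u(s)=I+(s-1)uu^*.$$

The following lemma combines the classical triangular realization of Blaschke–Potapov products [12] with a matrix form of Richards' transformation [14].

**Lemma 4.4.** *Let $n\ge2$, $\operatorname{Re}\mu_0>0$ and $\beta(\mu)=(\mu-\mu_0)/(\mu+\bar\mu_0)$. Let the unit vectors $u_1,\dots,u_n$ span $\mathbf C^r$, and put*

$$\Psi(\mu)=Q_{u_n}(\beta(\mu))\cdots Q_{u_1}(\beta(\mu)).$$

*Assume that $\Psi(1)$ is Hermitian, and that either $r=1$ or $I+\Psi(0)$ is nonsingular. Then there is a nonsingular positive semidefinite $A$ of order $n$ with*

$$\operatorname{rank}H=r,\qquad\Theta=n\arg\mu_0+\frac{r\pi}2,\qquad\rho_*(A)\le\Big|\frac{1-\mu_0}{1+\mu_0}\Big|.$$

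*If $\Psi(0)$ has eigenvalues $e^{2i\psi_j}$ with $|\psi_j|<\frac\pi2$, then the canonical form of $A$ consists of the blocks $[e^{i\psi_j}]$ and $n-r$ blocks $[\pm i]$.*

**Proof.** Let $B\in\mathbf C^{n\times r}$ have rows $\sqrt{\operatorname{Re}\mu_0}\,u_j^*$. Let $T$ be the upper triangular matrix with diagonal entries $\mu_0$ and $T+T^*=2BB^*$. Write $T=BB^*+iJ$ with $J$ Hermitian.

Solve $(\mu I+T^*)z=Bv$ by forward substitution. The vectors $v_j=v-2\sqrt{\operatorname{Re}\mu_0}\sum_{l\le j}u_lz_l$ satisfy $v_j=Q_{u_j}(\beta(\mu))v_{j-1}$. Hence

$$\Psi=I-2B^*(\mu I+T^*)^{-1}B=(I-W)(I+W)^{-1},\qquad W(\mu)=B^*(\mu I-iJ)^{-1}B.$$

In particular, $\det(I+\Psi)=2^r\det(\mu I-iJ)/\det(\mu I+T^*)$. So $J$ is nonsingular whenever $I+\Psi(0)$ is.

Put $V=(I+J^2)^{-1/2}B$ and $h=(V^*V)^{-1}$. Since $W(1)=V^*(I+iJ)V$ is Hermitian, we have $V^*JV=0$.

The matrix $JV$ has rank $r$. This is clear if $J$ is nonsingular. If $r=1$ and $JV=0$, then $JB=0$. In that case $T$ leaves $B^\perp\neq\{0\}$ invariant and is skew-Hermitian there, contrary to $\operatorname{Re}\mu_0>0$.

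There is therefore an orthonormal basis, beginning with the columns of $Vh^{1/2}$, in which

$$J=\begin{pmatrix}0&Z&0\\Z^*&J_1&J_2\\0&J_2^*&J_3\end{pmatrix},\qquad Z\in\mathbf C^{r\times r}\text{ nonsingular}.$$

The last block is absent if $n=2r$. For $\operatorname{Re}\mu>0$ define

$$G(\mu)=Z^{-*}\big(\mu I-iJ_1+J_2(\mu I-iJ_3)^{-1}J_2^*\big)Z^{-1}.$$

Block elimination shows that

$$\det(\mu I-iJ)=|\det Z|^2\det(\mu I-iJ_3)\det(I+\mu G),$$

and that the leading block of $(\mu I-iJ)^{-1}$ is $G(I+\mu G)^{-1}$. Taking leading blocks in the identity

$$(I+J^2)(\mu I-iJ)^{-1}=\mu I+iJ+(1-\mu^2)(\mu I-iJ)^{-1}$$

gives

$$h^{1/2}Wh^{1/2}=(\mu I+G)(I+\mu G)^{-1}. \tag{4.1}$$

Since $\det(\mu I-T)=\det(\mu I-iJ)\det(I-W)$, we obtain

$$(\mu-\mu_0)^n=\frac{|\det Z|^2}{\det h}\det(\mu I-iJ_3)\det\big(h-\mu I-(I-\mu h)G\big). \tag{4.2}$$

For $t>0$ let $A_t=H+iK_t$, where $H=h\oplus0\oplus0$ and

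$$K_t=\begin{pmatrix}Z^{-*}(J_1+tI)Z^{-1}&tZ^{-*}&Z^{-*}J_2\\ tZ^{-1}&tI&0\\ J_2^*Z^{-1}&0&J_3\end{pmatrix}.$$

Elimination with the middle block shows that every $A_t$ is congruent to the fixed matrix

$$A=iI_r\oplus\begin{pmatrix}h+iZ^{-*}J_1Z^{-1}&iZ^{-*}J_2\\ iJ_2^*Z^{-1}&iJ_3\end{pmatrix}.$$

On the other hand,

$$\det\big(A_t-\mu(I+iHK_t)\big)=(it-\mu)^r\det(iJ_3-\mu I)\det\big(h-\mu I-(I-\mu h)G_t\big).$$

Here $G_t$ is obtained from $G$ by replacing its first term $\mu I$ by $\big(\frac{t^2}{\mu-it}-it\big)I$, which tends to $\mu I$ as $t\to\infty$.

By (4.2), this polynomial of degree $n$, divided by $(it)^r$, tends to a nonzero multiple of $(\mu-\mu_0)^n$. So all the $\mu_j$ belonging to $A_t$ tend to $\mu_0$. This proves that $A$ is nonsingular and gives the bound on $\rho_*(A)$. Since $\Phi\to r\pi/2$ for $A_t$, (3.2) gives the value of $\Theta$.

Finally, suppose that $I+\Psi(0)$ is nonsingular. Then $J$, and hence $J_3$, is nonsingular, and $A$ is congruent to $iI_r\oplus(h-G(0))\oplus iJ_3$. By (4.1), $h-G(0)$ is congruent to the normal matrix $I-W(0)$, whose eigenvalues are $1+i\tan\psi_j$. □

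To make $\Psi(1)$ Hermitian, we arrange the factors as a palindrome.

**Lemma 4.5.** *Let $r\ge1$ and $k\ge0$ be integers with $2(r+k)\le n$. Put $\xi=(r+k)\pi/(2n)$ and $s_0=e^{2i\xi}$. There are unit vectors $u_1,\dots,u_n$ spanning $\mathbf C^r$ such that*

$$U(s)=Q_{u_n}(s/s_0)\cdots Q_{u_1}(s/s_0)$$

*satisfies $U(\bar s)=U(s)^*$ and $U(1)=\operatorname{Diag}((-1)^{k+1},-1,\dots,-1)$.*

**Proof.** Write $n=2\nu+\epsilon$ with $\epsilon\in\{0,1\}$, and put $a=4\xi\le\pi$. Define

$$U_0(s)=\operatorname{Diag}\big((-1)^{k+1}s^\epsilon,-1,\dots,-1\big),\qquad U_j(s)=Q_{e_j}(s)U_{j-1}(s)Q_{e_j}(s).$$

We choose the unit vectors $e_j$ so that the spectrum of the unitary matrix $U_j(s_0)$ consists of one eigenvalue $e^{-ic}$, $l$ further eigenvalues $-1$, and $r-1-l$ eigenvalues $1$, where

$$c\ge0,\qquad c+l\pi=(\nu-j)a.$$

For $j=0$ this holds with $c=(k+1)\pi-2\xi\epsilon$ and $l=r-1$.

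Suppose it holds for some $j<\nu$. The matrix $U_{j+1}(s_0)$ is similar to $U_j(s_0)Q_{e_{j+1}}(e^{ia})$. If $c\ge a$, take $e_{j+1}$ to be an eigenvector for $e^{-ic}$, using the first coordinate vector when $j=0$. This replaces $c$ by $c-a$.

If $c<a$, then $l\ge1$. Move $e_{j+1}$ continuously from an eigenvector for $e^{-ic}$ to an eigenvector for $-1$, within their span. On this plane the product is unitary with constant determinant $e^{i(a-c-\pi)}$. Its trace divided by $2e^{i(a-c-\pi)/2}$ is therefore real, and it moves from $\cos\frac{\pi+a-c}2$ to $\cos\frac{\pi-a-c}2$. Because

$$|\pi-a-c|\le\pi-a+c\le\pi+a-c\le2\pi,$$

it takes the value $\cos\frac{\pi-a+c}2$. At that point the two eigenvalues are $1$ and $e^{-i(\pi-a+c)}$, which completes the induction.

For $j=\nu$ we have $c=l=0$, so $U:=U_\nu$ satisfies $U(s_0)=I$. The symmetry and the value of $U(1)$ are clear from the construction. To obtain the stated product form, write $Q_e(s)=Q_e(s/s_0)Q_e(s_0)$ in each of the $n$ elementary factors, and move the constant unitary matrices to the right. Their product is $U(s_0)=I$.

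Suppose that $v\neq0$ is orthogonal to all the $u_j$. Then $U(s)v=v$ for all $s$. Taking $s=1$ shows that $v$ is a multiple of the first coordinate vector. Taking $s=0$, where the $Q_{e_j}$ are orthogonal projections, shows that $v$ is orthogonal to all the $e_j$ and that $U_0(0)v\ne0$. The former is impossible for even $n$ by the choice of $e_1$, and the latter is impossible for odd $n$. □

**Proof of Theorem 4.3.** Take $k$, $\xi$ and $U$ as in Lemma 4.5. Let $\theta$ be a real number such that

$$\eta:=\xi-\theta/n>0,\qquad\gamma:=\tfrac\pi2-\xi-\eta>0,$$

and put $\mu_0=(\sin2\xi/\sin2\eta)^{1/2}e^{i\gamma}$. By the law of sines, the triangle with vertices $0,1,\mu_0^2$ has angles $2\gamma,2\xi,2\eta$ at these vertices. Thus $\beta(1)=(1-\mu_0^2)/|1+\mu_0|^2$ has argument $-2\xi$, and $\beta(0)=e^{-2i(\xi+\eta)}$.

Set $\Psi(\mu)=U(s_0\beta(\mu))$. Then $\Psi(1)$ is Hermitian and $\Psi(0)=U(e^{-2i\eta})$. Provided that $r=1$ or $I+\Psi(0)$ is nonsingular, Lemma 4.4 gives a matrix $A$ with

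$$\Theta=(n-r-2k)\frac\pi2+\theta \tag{4.3}$$

and

$$g(\rho_*(A))\le\frac{|1-\mu_0^2|}{1+|\mu_0|^2}=\frac{\sin2\gamma}{\sin2\xi+\sin2\eta}=\frac{\sin((\Theta-r\pi/2)/n)}{\cos(\theta/n)}. \tag{4.4}$$

(a) We may assume $\pi/2<\Theta<n\pi/2$. Write $\Theta$ in the form (4.3) with $k\ge0$ and $-\frac\pi2\le\theta<\frac\pi2$. Then $2(1+k)\le n$, $\eta>0$, $\gamma>0$ and $\omega=|\theta|$. So (4.4) is the reverse of (3.5) for the constructed matrix.

It remains to identify that matrix with the given one. For $r=1$, a canonical form with $j$ blocks $[-i]$ has $\Theta=(n-2-2j)\frac\pi2$ if it contains $\Gamma$. Otherwise it has $\Theta=(n-1-2j)\frac\pi2+\psi$, where $\psi$ is its only interior phase. Thus $n$ and $\Theta$ determine the congruence class.

(b) Take $k=0$ and $\theta=\Theta-(n-r)\pi/2$, so that $0<\eta<\xi\le\frac\pi4$. Consider the unitary path $\Omega(t)=U(e^{it})$. The matrix $-i\Omega'\Omega^*$ is a sum of $n$ orthogonal projections of rank one. The eigenvalue arguments of $\Omega(t)$ may be chosen analytic in $t$ [10, Chapter II]. They are then nondecreasing, and their sum has derivative $n$.

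At $t=-2\xi$ we have $\Omega=U(s_0)^*=I$, and we start all arguments at zero. At $t=0$ we have $\Omega=-I$ and their sum is $r\pi$, so each equals $\pi$. Being analytic and nonconstant, they are strictly increasing. At $t=-2\eta$ they are therefore numbers $2\psi_j\in(0,\pi)$ with $\sum_j\psi_j=\theta$.

Lemma 4.4 now applies, and (4.3) forces all the blocks $[\pm i]$ to be $[i]$. Hence $K$ is positive definite. Since $\Delta=\Theta-r\pi/2$ and $2\Theta-\Delta=n\pi/2+\theta$, inequality (4.4) is the reverse of (3.11).

(c) Take $k=q$ and $\theta=0$. Then $\Psi(0)=U(\bar s_0)=I$. By Lemma 4.4 and (4.3), $A$ has the stated canonical form. Inequality (4.4) becomes $\rho_*(A)\le\tan(\gamma/2)$, which is the reverse of (3.6). □

**Example 4.6.** For $A=\operatorname{Diag}(e^{i\theta},i)$ with $0<\theta<\frac\pi2$, part (a) gives

$$\frac{2\rho_*(A)}{1+\rho_*(A)^2}=\tan\frac\theta2.$$

Thus the optimal factor can be arbitrarily close to one even for unitary matrices of order two.

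For $r\ge2$ we do not determine $\rho_*(A)$ for every individual matrix. Parts (b) and (c) show that, in their stated ranges, the bounds cannot be improved in terms of the invariants they use.

## 5 Applications

We first consider the block tridiagonal matrices of [4],

$$A=\begin{pmatrix}A_1&E_1&&\\-E_1^*&\ddots&\ddots&\\&\ddots&A_{\ell-1}&E_{\ell-1}\\&&-E_{\ell-1}^*&C\end{pmatrix}. \tag{5.1}$$

Theorem 4.2 of [4] assumes that $A_1$ is positive definite, the other $A_j$ are positive semidefinite, $C$ is Hermitian positive semidefinite, $E_1,\dots,E_{\ell-2}$ have full column rank, and $\operatorname{null}(C)\cap\operatorname{null}(E_{\ell-1})=\{0\}$. It concludes that PHSS converges for every block diagonal $P$. The next result shows that no choice of $P$ can turn this into a rate independent of $\ell$.

**Proposition 5.1.** *Let $\ell\ge4$, and in (5.1) take blocks of any common order $s$ with*

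$$A_1=(1+2i)I,\qquad A_2=\dots=A_{\ell-1}=2iI,\qquad E_j=I,\qquad C=0.$$

*Then all the above assumptions hold, and $\rho_*(A)\ge1-2\pi/\ell$. For $s=1$,*

$$g(\rho_*(A))=\frac{\cos((2\pi-\theta)/\ell)}{\cos(\theta/\ell)},\qquad\theta=\arctan\frac{\ell-1}{\ell-2},$$

*so that $1-\rho_*(A)\sim\sqrt3\,\pi/\ell$ as $\ell\to\infty$.*

**Proof.** The assumptions are immediate. For $s=1$, the leading principal minors of $K$ are $2,3,\dots,\ell,-(\ell-1)$, so $K$ has one negative eigenvalue. For general $s$ we therefore have $r=q=s$ and $n=\ell s$, and Corollary 3.3 applies.

For $s=1$, the trailing submatrix $K_{22}$ of order $\ell-1$ has one negative eigenvalue and determinant $-(\ell-2)$. Hence $A$ is congruent to $[1+i\frac{\ell-1}{\ell-2}]\oplus iK_{22}$, and $\Theta=(\ell-3)\frac\pi2+\theta$. Theorem 4.3(a) gives the formula. The asymptotic relation follows because $\theta\to\frac\pi4$. □

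It is observed in [4] that PHSS may also be applied to $e^{i\vartheta}A$ whenever that matrix is positive semidefinite. This offers no remedy here. The numerical range of $A$ contains points on both halves of the imaginary axis as well as points with positive real part, so only $e^{i\vartheta}=1$ is admissible.

Our second application concerns weak damping of low rank. It includes complex symmetric systems, in which $H$ and $K$ are real.

**Proposition 5.2.** *Suppose that $K$ is positive definite, $\varepsilon K-H$ is positive semidefinite, and $2r\le n$. Then*

$$1-\rho_*(A)\le\frac{2r}n\sqrt{2\varepsilon}.$$

**Proof.** We have $n\pi/2-\Theta\le r\arctan\varepsilon$. By (3.9) and the convexity of the tangent,

$$\Big(\frac{1-\rho_*}{1+\rho_*}\Big)^2\le\tan\frac{\pi r}{2n}\,\tan\Big(\frac rn\arctan\varepsilon\Big)\le\frac{2r}n\cdot\frac{r\varepsilon}n.$$

The assertion follows since $1+\rho_*\le2$. □

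When $r$ divides $n$, Theorem 4.3(a) shows that the first inequality in this proof is an equality for the direct sum of $r$ copies of $[\varepsilon+i]\oplus iI_{n/r-1}$. For $\varepsilon\le1$, the order $(r/n)\sqrt\varepsilon$ is therefore exact.

For the matrices of Proposition 5.2, $e^{-i\pi/4}A$ is positive definite. The slow convergence can thus be removed by rotating the system or, in the complex symmetric case, by modifying the splitting as in [2]. Proposition 5.2 shows that changing $P$ and $\alpha$ alone cannot remove it.
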